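# Matrix searching with an arbitrary Monge sequence

Claude

*Autonomous unpublished manuscript*

**Abstract**

A Monge sequence allows the greedy algorithm to solve every feasible transportation problem on a cost matrix without reading any cost. We ask how many costs must be read to find the cheapest entries of each row when such a sequence is given. For complete matrices with a lexicographic sequence this is the classical matrix searching problem. We treat arbitrary sequences, and allow inadmissible arcs.

For an $N\times N$ matrix, we locate all row minima deterministically by reading $O(N\log^2N)$ entries. Row maxima, in contrast, require $\Theta(N^{3/2})$ entries for the worst sequence. A randomized algorithm locates the $k$ cheapest entries of every row, with high probability, by reading $O(N(\sqrt k+\log N)\log^2N)$ entries, and for every $k<N$ some sequence requires $\Omega(N\sqrt k)$. The algorithms extend to shortest path costs in networks with a given optimality supersequence. All bounds count entries read, not running time.

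*Keywords.* Monge sequences, matrix searching, totally monotone matrices, transportation problem, selection, query complexity.

## 1. Introduction

In a transportation problem, given supplies must be shipped to meet given demands at minimum cost. The greedy algorithm scans the source-destination pairs in a fixed order and ships as much as it can on each. An order that gives an optimal solution for all feasible supplies and demands is an *optimality sequence*. Hoffman [13] showed that these orders are exactly the *Monge sequences*, and Dietrich and Shamir [9,18] extended this to problems with inadmissible arcs. Alon et al. [5] showed how to construct such sequences. Adler, Hoffman and Shamir [1] carried the theory over to general flow problems.

Once a sequence is known, the costs are not needed to solve a transportation problem. They are needed again when the demands are left free, so that each source ships to its cheapest destination. Indeed, adding a price to each column preserves the sequence but changes the cheapest destinations. Our question is how much of the cost matrix must then be read. This is the relevant measure when the sequence is known from the form of the costs, while individual costs are expensive to obtain.

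One case is well understood. As noted in [1], a complete matrix with a *lexicographic* optimality sequence is totally monotone. The SMAWK algorithm of Aggarwal et al. [4] finds the row minima of such an $N\times N$ matrix in $O(N)$ steps, and finds the row maxima equally fast. Kravets and Park [16] find the $k$ cheapest entries of each row in $O(kN)$ steps; see [2] for large $k$. Matrix searching has since been extended to staircase and other partial matrices [3,6,14], and recently to matrices with few violations of the Monge inequalities [7]. All of this work uses one linear order of the rows and one of the columns.

A general Monge sequence provides no such orders. In fact, every permutation of the entries of a complete matrix is a Monge sequence for suitable costs. The authors of [1] remark that the relation between optimality sequences and total monotonicity deserves further study, but we know of no work on searching under a general sequence. The closest applicable idea is Fredman's [11], of sorting the rows separately for each pair of columns. It leads to a bound of $O(N^{3/2})$ entries for either minima or maxima.

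Our results are as follows:

- In Section 3 we locate the row minima of a matrix with $n$ columns and $e$ admissible entries by reading at most $2n\lceil\log n\rceil\lceil\log e\rceil$ entries. The algorithm solves artificial transportation problems greedily and uses their dual solutions to discard entries.
- In Section 4 we determine the randomized complexity of finding the $k$ cheapest entries of every row, for the worst sequence, up to logarithmic factors: it is $N\sqrt k$. For row maxima it is exactly of order $N^{3/2}$. Thus the symmetry between minima and maxima is lost outside the lexicographic case.
- In Section 5 we apply these results to nearest facilities and nearest neighbors in networks with a given optimality supersequence.

## 2. Preliminaries

Let $C$ be an $m\times n$ matrix whose rows are sources and whose columns are destinations. Let $E$ be the set of admissible arcs, with $|E|=e$. Each arc $(i,j)\in E$ has a real cost $C_{ij}$. Rows without admissible arcs are ignored, and the graph need not be connected. The matrix is *unrestricted* if $e=mn$. We write $\log$ for the logarithm to base 2.

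For a permutation $S$ of $E$, the algorithm GREEDY($S$) scans the arcs in the order $S$. On each arc it ships the minimum of the remaining supply and the remaining demand at its ends. We call $S$ a *Monge sequence* for $C$ if the following holds:

> Whenever $(i,j)$, $(i,j')$ and $(i',j)$ are admissible, with $i\ne i'$ and $j\ne j'$, and $(i,j)$ precedes the other two, the arc $(i',j')$ is admissible and
> $$C_{ij}+C_{i'j'}\le C_{ij'}+C_{i'j}.\tag{1}$$

**Theorem 2.1** (Hoffman [13], Shamir and Dietrich [18]). *GREEDY($S$) gives an optimal solution for all feasible supplies and demands if and only if $S$ is a Monge sequence for $C$.*

The Monge condition passes to submatrices, and is unaffected by adding a constant to a row or column. In particular, there is no loss in allowing negative costs.

Our algorithms are given $E$ and a Monge sequence $S$ for an otherwise unknown matrix $C$. A *probe* returns one entry $C_{ij}$, and only probes are counted. Within a row we order the admissible arcs by cost, breaking ties in favor of the smaller column index. The words *cheaper* and *rank* refer to this order. To *locate* an entry is to give its position. The *$k$-selection problem* is to locate, in every row, the set of arcs of rank at most $k$.

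## 3. Row minima

We maintain a set of candidate arcs which contains the cheapest arc of every row. The basic step uses the degrees of the candidate graph as supplies and demands. It divides the graph into two parts so that at least half of the arcs between them can be discarded.

**Lemma 3.1.** *Let $W\subseteq E$ form a connected graph with row set $I$ and column set $J$, where $|J|\ge2$. With at most $2(|J|-1)$ probes one can find partitions $I=I_1\cup I_2$ and $J=J_1\cup J_2$, with $|J_1|=\lceil |J|/2\rceil$, such that:*

(a) *no arc in $I_1\times J_2$ is the cheapest arc of its row;*

(b) $|W\cap(I_2\times J_1)|\le|W\cap(I_1\times J_2)|$.

**Proof.** Number the arcs of $W$ from 1, and give the $t$th arc weight $1+2^{-t}$. The total weight $w(A)$ of a set $A\subseteq W$ has integer part $|A|$, and distinct sets have distinct weights. Let $a_i$ be the weight of the arcs of $W$ in row $i$, and $b_j$ the weight of those in column $j$. These supplies and demands are feasible, since $w$ is a solution.

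Run GREEDY($S$) with these supplies and demands on the submatrix $I\times J$, using all its admissible arcs, whether or not they lie in $W$. This takes no probes. By Theorem 2.1 the solution is optimal. Let $T$ be the set of arcs with positive flow.

We claim that $T$ is a spanning tree on $I\cup J$. It has no cycle, because the earliest arc of a cycle would exhaust one of its ends, and that end could not be used again. Suppose that $T$ has a component with vertex set $I'\cup J'\ne I\cup J$. Then $a(I')=b(J')$. Subtracting $w(W\cap(I'\times J'))$ from both sides gives
$$w\bigl(W\cap(I'\times(J\setminus J'))\bigr)=w\bigl(W\cap((I\setminus I')\times J')\bigr).$$
These two sets are disjoint and have equal weight, so both are empty. This contradicts the connectivity of $W$.

By linear programming duality, there are numbers $u_i,v_j$ such that $u_i+v_j\le C_{ij}$ on all admissible arcs of $I\times J$, with equality on $T$. If $(i,j),(i,l)\in T$, then $v_j-v_l=C_{ij}-C_{il}$. Hence $v$ is determined, up to an additive constant, by the arcs of $T$ in rows of degree at least two. Since
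$$\sum_{i\in I}(\deg_T i-1)=|J|-1,$$
there are at most $2(|J|-1)$ such arcs. We probe them.

Sort the columns by increasing $v_j$, breaking ties by index. Let $J_1$ consist of the first $\lceil |J|/2\rceil$ columns. Let $I_1$ consist of the rows joined by $T$ to some column of $J_1$, and let $I_2$ and $J_2$ be the complements.

To prove (a), let $(i,l)\in I_1\times J_2$ be admissible, and choose $j\in J_1$ with $(i,j)\in T$. Then
$$C_{il}\ge u_i+v_l\ge u_i+v_j=C_{ij}.$$
If equality holds throughout, then $v_l=v_j$, and so $j<l$. In either case $(i,j)$ is cheaper than $(i,l)$.

To prove (b), observe that all flow into $J_1$ comes from $I_1$, so $b(J_1)\le a(I_1)$. Subtracting $w(W\cap(I_1\times J_1))$ gives
$$w(W\cap(I_2\times J_1))\le w(W\cap(I_1\times J_2)).$$
Taking integer parts proves (b). □

The arcs in $I_2\times J_1$ may still be row minima. We postpone them to the next round and charge them to the discarded arcs. In the following description, $U$ is the global set of candidates.

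```
Algorithm SIFT(W);
begin
  For each connected component W' of W with at least two columns do
  begin
    Find I1, I2, J1, J2 by applying Lemma 3.1 to W'.
    Delete W' ∩ (I1 × J2) from U.
    SIFT(W' ∩ (I1 × J1)); SIFT(W' ∩ (I2 × J2))
  end
end

Algorithm MINIMA;
begin
  U ← E
  While |U| > m do SIFT(a copy of U)
end
```

**Theorem 3.2.** *Given a Monge sequence, MINIMA locates all row minima with at most $2n\lceil\log n\rceil\lceil\log e\rceil$ probes.*

**Proof.** By Lemma 3.1(a), $U$ always contains the cheapest arc of each row. Hence $U$ is the answer when $|U|=m$.

Consider one round of the while loop. The components at recursion depth $h$ have disjoint column sets, each of size at most $\lceil n/2^h\rceil$. Probes therefore occur at no more than $\lceil\log n\rceil$ depths, and each depth uses fewer than $2n$ probes.

Each arc which is in $U$ at the start of the round has exactly one of three outcomes. It is *deleted*, or it is *postponed* because it lies in some $I_2\times J_1$, or it reaches a component with one column. By Lemma 3.1(b), no more arcs are postponed than deleted. Each row passes to at most one component at the next depth, so at most one of its arcs has the third outcome.

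If $D$ arcs are deleted, the initial size of $U$ is therefore at most $2D+m$. Thus each round at least halves the nonnegative integer $|U|-m$. This integer starts below $e$, so there are at most $\lceil\log e\rceil$ rounds. □

The values of the minima take $m$ further probes. Note that $S$ was used only to obtain basic optimal solutions. Theorem 3.2 thus holds for *any* cost matrix, provided that such solutions are available without probes for all feasible supplies and demands.

For $m\ge n\ge2$, some sequences require $\Omega(n\log(2m/n))$ probes. To see this, divide the rows evenly among $\lfloor n/2\rfloor$ disjoint blocks of two columns, with all other arcs inadmissible. In each block let the first column be zero, and let the second be a run of $1$'s followed by a run of $-1$'s. The lexicographic order is a Monge sequence. The answer determines every run length, and a probe gives at most one bit. Hence, for fixed $\varepsilon>0$ and $m\ge n^{1+\varepsilon}$, Theorem 3.2 is optimal to within a factor $O(\log n)$.

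The usual application of matrix searching to dynamic programming also carries over.

**Corollary 3.3.** *Let an $N\times N$ matrix $C$ have a given Monge sequence. Consider the recurrence*
$$y_i=\min\{C_{ij}+p_j: j<i,\ (i,j)\in E\},$$
*where each $p_j$ becomes known once $y_j$ is known. All $y_i$ can be computed with $O(N\log^3N)$ probes.*

**Proof.** Solve the first half of the indices recursively. Add the resulting prices to their columns, and use Theorem 3.2 to compute their best contribution to each row of the second half. Then solve the second half recursively, retaining these contributions. Each of the $O(\log N)$ levels uses $O(N\log^2N)$ probes. □

## 4. Selection and row maxima

In this section $C$ has at most $N$ rows and at most $N$ columns, where $N\ge2$. The bound of Theorem 3.2 depends only logarithmically on the number of rows. We can therefore search a small sample of columns in all rows at once, at little cost. Repeated samples partially sort the cheap arcs of every row.

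Sampling at a rate of order $1/k$ is familiar from Clarkson and Shor [8], and sparse comparison graphs are used for selection by Pippenger [17]. We also need a simple form of selection from sorted lists (cf. [10]).

**Lemma 4.1.** *Suppose that some arcs of one row are arranged in $g$ lists, each known to be sorted. The $k$ cheapest of these arcs can be located with at most $g(\log N+1)$ probes.*

**Proof.** Let $r$ be the number of arcs still to be chosen. In each nonempty list, of length $\ell$ say, probe the middle arc, at position $\lceil\ell/2\rceil$. Let $s$ be the total number of arcs preceding the middle arcs in their lists. Among the remaining arcs, the cheapest middle arc has rank at most $s+1$, and the dearest has rank at least $s+1$.

If $s+1\le r$, choose the cheapest middle arc and its predecessors in its list. Otherwise reject the dearest middle arc and its successors in its list. Either step at least halves one list, and only that list needs a new probe. Repeat until all lists are empty. □

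Put
$$d=\lceil\sqrt k+120\ln N\rceil,\qquad p=\frac1{2k},\qquad t=2kd.$$

**Algorithm SELECT($k$);**

**begin**

*Step 1.* Draw $t$ independent samples of columns, each containing every column independently with probability $p$. Run MINIMA on each sample. The cheapest sampled arc of a row *wins* that sample.

*Step 2.* Retain the arcs which win at least $d/4$ samples.

*Step 3.* In each row, record that the winner of a sample is cheaper than the other arcs of that row in the sample. Take the transitive closure of these relations, and partition the retained arcs into as few chains as possible.

*Step 4.* Apply Lemma 4.1 to the chains of each row.

**end**

**Theorem 4.2.** *Given a Monge sequence and $1\le k\le N$, the $k$-selection problem can be solved with $O(N(\sqrt k+\log N)\log^2N)$ probes and failure probability at most $N^{-2}$.*

**Proof.** The number of wins of an arc of rank $r$ is binomial, with mean $d(1-p)^{r-1}$. Since $(1-p)^k\ge1/2$, the mean is at least $d/2$ when $r\le k$. When $r>6k$, it is at most $d\exp(-3)<d/8$.

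By the Chernoff bounds, an arc of the first kind is dropped, or an arc of the second kind is retained, with probability at most $\exp(-d/24)\le N^{-5}$. Thus, except with probability $N^{-3}$, Step 2 retains all arcs of rank at most $k$ and none of rank greater than $6k$. In that case the output is correct.

We next bound the number of chains. Let
$$g=1+\lceil1024(k/d)\ln N\rceil.$$
Fix a row and a set $A$ of $g$ of its arcs, all of rank at most $6k$. Consider the event that a sample contains exactly two arcs of rank at most $6k$ in this row, and that both lie in $A$. Its probability is at least
$$\binom g2p^2(1-p)^{6k}\ge\frac{g(g-1)p^2}{128}.$$
When it occurs, one of the two arcs wins, so Step 3 records a relation within $A$. The probability that it occurs in no sample is at most
$$\exp\left(-\frac{g(g-1)d}{256k}\right)\le N^{-4g}.$$

There are at most $N^{g+1}$ choices of the row and of $A$, and $g\ge2$. Hence, except with further probability $N^{-5}$, no row has an antichain of $g$ retained arcs. By Dilworth's theorem, each row then has fewer than $g$ chains. Since $g=O(\sqrt k\log N)$, Step 4 uses $O(N\sqrt k\log^2N)$ probes.

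Finally, the total size of the samples is binomial with mean at most $dN$. It exceeds $2dN$ with probability at most $\exp(-dN/3)\le N^{-40}$. Otherwise Step 1 uses $O(dN\log^2N)$ probes, by Theorem 3.2.

We stop the algorithm if either probe bound is exceeded. The total failure probability is at most $N^{-3}+N^{-5}+N^{-40}\le N^{-2}$. □

The factor $\sqrt k$ is necessary. The construction below places independent unknown costs on a graph without 4-cycles, where the Monge inequalities cannot relate them to one another.

**Theorem 4.3.** *For every $1\le k<N$ there is a permutation $S$ of all $N^2$ arcs with the following property. Any randomized algorithm which solves $k$-selection with probability at least $2/3$ on every matrix with Monge sequence $S$ makes at least $N\sqrt k/112$ probes in the worst case.*

**Proof.** Put $s=k+1$, and choose $\lfloor N/s\rfloor$ disjoint $s\times s$ blocks along the diagonal. Call an arc *external* if it lies in no block. In each block we choose some *hidden* arcs, as follows.

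If $s\ge4$, take a prime $q$ with $\sqrt s/2\le q\le\sqrt s$. Identify $q^2$ columns of the block with the points of $\mathbb Z_q^2$, and $q^2$ rows with the lines $y=\alpha x+\beta$. The hidden arcs are the incidences, as in [15]. If $s\le3$, put $q=2$ and take two arcs in one row of the block.

In either case the hidden arcs contain no 4-cycle, and each block has at least $s^{3/2}/8$ of them. Let $R$ be the total number of rows containing hidden arcs. Each such row contains exactly $q$, so
$$Rq\ge\lfloor N/s\rfloor\,s^{3/2}/8\ge N\sqrt k/16.\tag{2}$$

The sequence $S$ starts with the block arcs which are not hidden, in any order $f_1,\dots,f_r$. It continues with the hidden arcs in lexicographic order, and ends with the external arcs in any order. Define
$$C_{ij}=\begin{cases}-N\,7^{\,r-h+1},&(i,j)=f_h,\\ z_{ij},&(i,j)\text{ hidden},\\ 5N-i-j,&(i,j)\text{ external}.\end{cases}$$
We claim that $S$ is a Monge sequence for every choice of $z_{ij}\in[0,1]$. Note that all entries satisfy $C_{ij}\le5N-i-j$. Suppose that $(i,j)$ precedes $(i,j')$ and $(i',j)$.

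*Case 1: $(i,j)=f_h$.* Put $M=N7^{r-h}\ge N$. Every later arc costs at least $-M$. The left side of (1) is at most $-7M+5N\le-2M$, so (1) holds.

*Case 2: $(i,j)$ is hidden.* Each of the two later arcs is hidden or external.

- If both are hidden, then $(i',j')$ lies in the same block and is not hidden. The left side of (1) is negative and the right side is nonnegative.
- If both are external, the right side is at least $6N$ and the left side is at most $1+5N$.
- If $(i',j)$ is hidden and $(i,j')$ is external, then $i<i'$ and $(i',j')$ is external. Thus $C_{ij'}-C_{i'j'}=i'-i\ge1\ge z_{ij}-z_{i'j}$, which is (1). The remaining possibility is the same with rows and columns exchanged.

*Case 3: $(i,j)$ is external.* Both later arcs are external, and (1) reduces to $C_{i'j'}\le5N-i'-j'$. This proves the claim.

Now, independently in each of the $R$ rows, give one uniformly chosen hidden arc the value 1 and the others the value 0. The $k$ cheapest arcs of that row are its block arcs other than the chosen one. Hence the $q^R$ inputs have distinct answers.

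Suppose that an algorithm makes at most $Q$ probes. By averaging, we may fix its random choices so that it is correct on at least two thirds of these inputs. We may assume that it probes only hidden arcs, each at most once. It then sees at most $R$ ones. Since $2/q\le1$, its number of possible outputs is at most
$$\sum_{h\le R}\binom Qh\le(q/2)^R(1+2/q)^Q\le(q/2)^R\exp(2Q/q).$$
This must be at least $\frac23q^R$. Therefore
$$2Q/q\ge R\ln2-\ln(3/2)\ge R\ln(4/3).$$
It follows that $Q\ge Rq/7$, and (2) completes the proof. □

In an unrestricted $N\times N$ matrix, selection with $k=N-1$ is the problem of locating the row maxima. Here the logarithmic factors can be removed, using the pairwise orders of Fredman [11].

**Proposition 4.4.** *Given a Monge sequence, all row maxima of an $m\times n$ matrix can be located deterministically with at most $6n\sqrt m+2$ probes.*

**Proof.** Fix columns $j<l$, and consider the rows admissible in both. List first the rows $i$ for which $(i,j)$ precedes $(i,l)$, in the order of the arcs $(i,j)$. Then list the other rows, in the reverse order of the arcs $(i,l)$.

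If $i$ is listed before $i'$, the earliest of their four arcs is $(i,j)$ or $(i',l)$. In both cases (1) gives $C_{ij}-C_{il}\le C_{i'j}-C_{i'l}$. Thus the rows in which column $j$ is cheaper than column $l$ form a prefix of a list known from $S$.

Initially all arcs are candidates. Let row $i$ have $d_i$ candidates, and put $X=\sum_i(d_i-1)$. While $X>0$, choose two columns which are both candidates in the largest number $c$ of rows. Then
$$c\ge\frac{\sum_i\binom{d_i}2}{\binom n2}\ge\frac{X^2}{mn^2}.$$
Two probes in the middle one of these $c$ rows settle the comparison in at least $c/2$ of them. In each such row, discard the cheaper arc.

While $X$ remains positive, each step increases $1/X$ by at least $1/(2mn^2)$. After $\lceil n\sqrt m\rceil$ steps we have $X\le2n\sqrt m$. Every further step decreases $X$ by at least one, so there are at most $3n\sqrt m+1$ steps. □

**Corollary 4.5.** *For the worst Monge sequence, locating the row maxima of an $N\times N$ matrix takes $\Theta(N^{3/2})$ probes, with or without randomization.*

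In particular, Theorem 3.2 cannot be obtained by cutting the matrix into ordinary Monge matrices. Suppose that $S$ always determined a cover by suitably ordered Monge submatrices, with $o(N^{3/2})$ rows and columns in total. Applying SMAWK to the pieces would then find the row maxima too, contradicting Corollary 4.5.

## 5. Nonbipartite problems

Let $G$ be a directed graph with $N$ vertices and positive arc costs. Call a pair $(i,j)$ of distinct vertices *connected* if there is a path from $i$ to $j$, and let $C'_{ij}$ be the cost of a cheapest such path. In this section a probe returns one value $C'_{ij}$.

An *optimality supersequence* is an order of the connected pairs for which greedy shipment along cheapest paths is optimal for every feasible supply function. By [1, Proposition 4.4], these are exactly the orders which satisfy the Monge condition for $C'$ whenever $i,i',j,j'$ are four distinct vertices.

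**Lemma 5.1.** *Let $S$ be an optimality supersequence. Make the pairs $(i,i)$ admissible, with $C'_{ii}=0$, and place them before $S$. The result is a Monge sequence for $C'$.*

**Proof.** Suppose that $(i,j)$ precedes $(i,j')$ and $(i',j)$. If $i=j$, then $j'$ is reachable from $i'$ through $i$, and (1) is the triangle inequality.

If $i\ne j$, the two later pairs are not diagonal, so the only possible coincidence is $i'=j'$. In that case $(i',j')$ is admissible, and (1) is again the triangle inequality. Otherwise the four vertices are distinct, and the cited characterization applies. □

**Corollary 5.2.** *Suppose that an optimality supersequence is given.*

(a) *Let $f\ge2$ vertices be facilities with known prices $p_j$. With $O(f\log f\log N)$ probes, every vertex $i$ which can reach a facility can be assigned one minimizing $C'_{ij}+p_j$.*

(b) *For $1\le k<N$, the $k$ nearest vertices reachable from each vertex can be located with $O(N(\sqrt k+\log N)\log^2N)$ probes and failure probability at most $N^{-2}$. For $k\le N/2-1$, some supersequences require $\Omega(N\sqrt k)$ probes.*

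**Proof.** For (a), add the prices to the facility columns and apply Lemma 5.1 and Theorem 3.2. For the upper bound in (b), apply Theorem 4.2 with $k+1$ in place of $k$, and remove the diagonal.

For the lower bound, take the matrices of Theorem 4.3 of order $\lfloor N/2\rfloor$, and add a constant to make all costs positive. Direct the arcs from rows to columns, adding an isolated vertex if $N$ is odd. Every path is then a single arc, so the Monge sequence is an optimality supersequence. □

## 6. Concluding remarks

An arbitrary Monge sequence is almost as informative as a lexicographic one for finding row minima. As the rank sought increases, the worst-case number of probes grows with its square root. Table 1 collects the bounds.

**Table 1.** Probes for an $N\times N$ matrix with a given Monge sequence. Lower bounds are for the worst sequence.

| | Lexicographic, unrestricted | Arbitrary: upper bound | Arbitrary: lower bound |
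|---|---|---|---|
| Row minima | $\Theta(N)$ [4] | $O(N\log^2N)$ | $\Omega(N)$ |
| $k$-selection, $k<N$ | $O(kN)$ [16]; see also [2] | $O(N(\sqrt k+\log N)\log^2N)$, randomized | $\Omega(N\sqrt k)$ |
| Row maxima | $\Theta(N)$ [4] | $O(N^{3/2})$ | $\Omega(N^{3/2})$ |

Our algorithms use polynomially many arithmetic operations, but they scan $S$ and so do not run in subquadratic time on a complete matrix. There is a reason to expect this. Given a Boolean matrix $A$, let $S$ list its ones first, and give the $r$th arc cost $-2^{-r}$. Then (1) holds. For a nonzero Boolean vector $x$, the row minima over the columns in the support of $x$ determine the Boolean product $Ax$. A word RAM algorithm for such searches, taking time $O(N^{2-\varepsilon})$ after polynomial preprocessing and with costs given by their exponents, would therefore refute the online matrix-vector conjecture [12].

The following questions remain open:

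(1) Do $O(N)$ probes suffice for row minima under every Monge sequence?

(2) Can the bound of Theorem 4.2 be attained deterministically?

(3) Lemma 3.1 adds and subtracts costs, whereas SMAWK only compares entries within a row. Does a nearly linear number of such comparisons suffice for every sequence?
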